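# Tight Limits on Critic-Based Pessimism in Bayes Adaptive Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes Adaptive Monte Carlo Tree Search (BA-MCTS) penalizes rewards by $\lambda$ times the disagreement of $K$ world models about a Bellman target. Its consistency theorem treats this penalty as fixed, although the penalty is computed from the critic being trained. We determine how far that guarantee can be extended to an idealized training loop, in which each penalized problem is solved exactly and the critic then moves toward the solution. Let the discount be $\gamma\ge1/2$ and let $H=1/(1-\gamma)$. For the BA-MCTS penalty we find the exact worst-case stability threshold, which is $\lambda=(1-\gamma)/\gamma$ for even $K$. Without belief adaptation the threshold is $\Theta(H^{-1/2})$. Weighting the standard deviation by the belief gives $\Theta(\min(K,H)^{-1/2})$, and a belief-weighted absolute deviation gives $\Theta(\min(\log K,H)^{-1/2})$. The last order is optimal among all symmetric, unit-equivariant penalties on the Bellman targets that guard against relative error $\lambda$ in the belief. These thresholds hold for every step size of the target critic.

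## 1 Introduction

Offline model-based reinforcement learning (MBRL) trains a policy inside world models fitted to a static dataset. Since a planner can exploit the errors of these models, rewards are usually lowered where an ensemble of models disagrees. MOBILE (Sun et al., 2023) measures disagreement by the standard deviation of the members' Bellman targets. BA-MCTS (Chen et al., 2024) combines this penalty with a Bayesian belief over the members and with deep search.

The analysis of Chen et al. concerns a single search with a fixed penalized reward. During training, however, the critic determines the penalty, and the penalty determines the next critic. **An end-to-end guarantee therefore requires this feedback loop to settle, even when the planner is perfect.** We ask how much pessimism the loop can sustain.

For an idealized loop without sampling or function approximation, we prove the following:

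(1) The BA-MCTS penalty has an exact worst-case threshold of order $1/H$. At twice this value, the critic can diverge and select an action that every member ranks last.

(2) Search alone is also harmful. With two equally weighted members and full critic updates, one-step backups are stable for all $\lambda\le1$, but two-step backups can fail at $\lambda=6/\sqrt H$.

(3) **With a belief-weighted penalty, Bayesian adaptation makes the loop stable on a range of $\lambda$ that does not depend on the horizon.** The reason is that members can disagree about the next value only if the next observation carries information, and only $\ln K$ nats are available.

(4) Under exact planning, no penalty in a broad class improves on the order $\min(\log K,H)^{-1/2}$, and the mean absolute deviation attains it.

## 2 Background

An ensemble has $K\ge2$ members. Given a state $s$ and an action $a$, each member specifies the law of a reward $r\in[0,1]$ and a next state $s'$. A Bayes Adaptive MDP (Duff, 2002) acts on information states $z=(s,b)$, where $b$ is a belief over the members. After observing $(r,s')$, the belief becomes the posterior $b'$. We set $b'=b$ if the observation is impossible under $b$.

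Let $r^i(z,a)$ be the mean reward and $P^i(\cdot\mid z,a)$ the law of $z'=(s',b')$ when member $i$ generates the observation. The planner uses
$$\bar r=\sum_i b_ir^i,\qquad P=\sum_i b_iP^i .$$
An *instance* is an ensemble together with a set of information states that is closed under every $P^i$. Critics are bounded functions on this set, and $\|\cdot\|$ is the supremum norm. We assume that optimal values are measurable and that near-optimal policies exist, as is the case for countable action sets. Throughout,
$$\gamma\in[\tfrac12,1),\qquad H=\frac1{1-\gamma},\qquad L=\lfloor\log_2K\rfloor,\qquad c_K=\frac{2\sqrt{\lfloor K/2\rfloor\lceil K/2\rceil}}K .$$
Note that $c_K=1$ for even $K$.

Theorem 4.1 of Chen et al. bounds the error of a depth-$d$ search with $E$ simulations by $C_0E^{-\gamma_0}+\gamma^d\epsilon_V$, where $\epsilon_V$ is the error of the critic. We use only the form of this bound.

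## 3 Related Works

**Value-dependent penalties:** Derman et al. (2021) express robustness as value regularization. Their contraction result assumes an uncertainty radius below $(1-\gamma)/(\gamma\sqrt{|\mathcal S|})$. Liu (2026) notes that an additive standard-deviation penalty can destroy contraction. Lin et al. (2026) give an MDP in which a posterior rebuilt from the critic produces several fixed points. These results concern one-step operators. **To our knowledge, matching thresholds under search or belief adaptation have not been established.**

**Planning with a frozen correction:** The closest iteration is Operator Splitting Value Iteration (OS-VI; Rakhsha et al., 2022), which repeatedly solves an approximate model with a reward correction computed from the previous value. Its known contraction factor is $\gamma/(1-\gamma)$ times the model error. Harutyunyan et al. (2016) obtain a similar condition for off-policy returns. For error measured by $\sqrt{\chi^2}$, Corollary 4.7 replaces the factor $\gamma H$ by $3\sqrt H$ and shows that this order is optimal.

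**Proof techniques:** Summing variances along a trajectory is standard (Azar et al., 2013). Our energy estimate is inspired by fixed-point arguments for backward stochastic differential equations (Darling and Pardoux, 1997; Soner et al., 2012). Combining Pinsker's inequality with an entropy budget follows Russo and Van Roy (2016).

## 4 Methodology

Section 4.1 defines the loop, Section 4.2 states its thresholds, and Section 4.3 treats imperfect search. The counterexamples are in Section 5, and the convergence proofs are in the appendices.

### 4.1 The Role of the Frozen Critic

Given a dispersion $D_b:\mathbb R^K\to[0,\infty)$, a critic $U$ defines a penalty and a Bellman operator:
$$p_U(z,a)=\lambda D_b\big((r^i+\gamma P^iU)_{i=1}^K\big),\qquad T_UV=\sup_a\,[\bar r-p_U+\gamma PV].$$
Let $S(U)$ be the fixed point of $T_U$. This is the pessimistic value that the planner of Chen et al. estimates. We study the loop
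$$U_{n+1}=(1-\tau)U_n+\tau\,(T_{U_n})^d\,U_n,\qquad \tau\in(0,1],\quad d\in\{1,2,\dots,\infty\},\tag{1}$$
where $(T_U)^\infty U=S(U)$.

Here $\tau$ is the step size of the target critic. The parameter $d$ is the search depth. It can also be read as the number of Bellman sweeps made on stored rewards before their penalties are recomputed, so MOBILE corresponds to $d=1$. The loop omits sampling, function approximation and entropy regularization.

A critic is *self-consistent* if $U=S(U)$. For all $d$ and $\tau$, these critics are exactly the fixed points of (1). The loop is *stable* on an instance if it converges in norm to the same self-consistent critic from every $U_0$.

Write $\mathrm{std}$ for the unweighted population standard deviation, and let
$$\mathrm{std}_b(x)=\Big(\sum_ib_i(x_i-b\cdot x)^2\Big)^{1/2},\qquad \mathrm{mad}_b(x)=\sum_ib_i|x_i-b\cdot x| .$$

**Definition 4.1.** A dispersion is *admissible* if:

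1. $D_b(\alpha x+t\mathbf 1)=\alpha D_b(x)$ for all $\alpha\ge0$ and $t\in\mathbb R$;
2. it is unchanged when $b$ and $x$ are permuted together;
3. $b\cdot x-D_b(x)\le\tilde b\cdot x$ for every probability vector $\tilde b$ with $|\tilde b_i-b_i|\le b_i$ for all $i$.

The third condition fixes the scale. For $\lambda\le1$, it says that $\lambda D_b$ covers a relative error of $\lambda$ in each belief weight. Both $\mathrm{std}_b$ and $\mathrm{mad}_b$ are admissible.

### 4.2 Stability Thresholds

**Theorem 4.2.** *For $d=\infty$ and every $\tau\in(0,1]$, the following hold.*

| Design | Belief | Dispersion | Stable on every instance if | Unstable on some instance if |
|---|---|---|---|---|
| (a) | Bayesian | $\mathrm{std}$ | $\lambda<\dfrac{1-\gamma}{\gamma c_K}$ | $\lambda>\dfrac{1-\gamma}{\gamma c_K}$ |
| (b) | held uniform | $\mathrm{std}$ | $\lambda<\dfrac1{3\sqrt H}$ | $\lambda\ge\dfrac6{\sqrt H}$ |
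| (c) | Bayesian | $\mathrm{std}_b$ | $\lambda<\dfrac1{6\sqrt{\min(K,H)}}$ | $\lambda\ge\dfrac{12}{\sqrt{\min(K,H)}}$ |
| (d) | Bayesian | $\mathrm{mad}_b$ | $\lambda<\dfrac1{5\sqrt{\min(L,H)}}$ | $\lambda\ge\dfrac{33}{\sqrt{\min(L,H)}}$ |

Design (a) is that of BA-MCTS. For the other designs we prove geometric convergence whenever $3\lambda\Gamma<1$, where
$$\Gamma=\sqrt H\ \text{ in (b)},\qquad \Gamma=\min(\sqrt H,2\sqrt K)\ \text{ in (c)},\qquad \Gamma=\min(\sqrt H,\sqrt{2\ln K})\ \text{ in (d)}.$$
For example, with $K=10$ and $\gamma=0.99$, design (a) can fail at $\lambda=0.011$. Design (d) is stable at $\lambda=0.15$ for every discount.

**Theorem 4.3.** *Let $d=\infty$, $\tau\in(0,1]$ and $\lambda\ge33/\sqrt{\min(L,H)}$. With Bayesian beliefs and any admissible dispersion, the loop is unstable on some instance with a single action.*

**Design (d) is therefore optimal among admissible penalties, up to a constant factor.** The next result shows that instability can cost almost the entire return.

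**Proposition 4.4.** *In design (a), let $\lambda\ge2(1-\gamma)/(\gamma c_K)$ and $\eta\in(0,1)$. There is an instance with no self-consistent critic, containing a state with two actions such that:*

- *every member values the first action at $\gamma(1-\eta)H$ or more, and the second at $0$;*
- *for all $d$, $\tau$ and $U_0$, the greedy policy of $U_n$ takes the second action for all large $n$.*

### 4.3 Overall Framework: Finite Depth and Inexact Search

**Theorem 4.5.** *Let $d$ be finite.*

1. *Both statements in row (a), and the instability in row (c), hold for every $d$ and $\tau$.*
2. *For $d=1$, design (b) is stable on every instance if $\lambda\le1/\sqrt{K-1}$. For every $d\ge2$ and $\tau=1$, the instability in row (b) holds.*
3. *For $\tau=1$, designs (b)–(d) are stable on every instance if $\lambda\le\gamma^{d/2}/(9d\Gamma)$.*

Hence, for fixed $d\ge2$ and $\tau=1$, the orders in rows (a)–(c) are unchanged. We also obtain an end-to-end guarantee for planning errors of the form in Section 2, provided that they hold uniformly over states.

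**Corollary 4.6.** *In designs (b)–(d), let $\lambda\le1/(6\Gamma)$ and $\gamma^d\le1/(6\sqrt H)$. Suppose that*
$$U_{n+1}=(1-\tau)U_n+\tau\,(S(U_n)+\xi_n),\qquad \|\xi_n\|\le\epsilon+\gamma^d\|U_n-S(U_n)\| .$$
*Then $\limsup_n\|U_n-V^*\|\le4\sqrt H\epsilon$, where $V^*$ is the self-consistent critic.*

The same analysis applies to OS-VI. There, $U_{n+1}$ is the optimal value in a model $P$ with reward $r+\gamma(\tilde P-P)U_n$, where $\tilde P$ is the true kernel.

**Corollary 4.7.** *Let $\chi^2=\sup_{s,a}\chi^2\big(\tilde P(\cdot|s,a)\,\|\,P(\cdot|s,a)\big)$. If $\chi^2<(1-\gamma)/9$, OS-VI converges to the true optimal value at the geometric rate $3\sqrt{\chi^2H}$. For $\gamma\ge1/\sqrt2$, it can fail to converge when $\chi^2=(1-\gamma^2)/\gamma^2$.*

## 5 Evaluation on Hard Instances

This section proves all the negative statements. Unless stated otherwise, the instances have one action. Their initial beliefs are uniform on a subset of the members, so they arise from the uniform prior after one transition that reveals this subset. We write $\top$ for a state that is absorbing with reward $1$ under every member.

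### 5.1 The Cost of Belief Adaptation

In design (a), let $\lambda>(1-\gamma)/(\gamma c_K)$, and choose $\kappa\in(0,1)$ with $\gamma\kappa(1+\lambda c_K)\ge1$. Take two states $s_+,s_-$ and split the members into two groups:

- The first $\lceil K/2\rceil$ members stay with probability $(1+\kappa)/2$, switch otherwise, and pay Bernoulli$(1/4)$ rewards.
- The others stay with probability $(1-\kappa)/2$, switch otherwise, and pay Bernoulli$(3/4)$ rewards.

The belief is concentrated on member 1, so it never changes.

Let $\Delta=U(s_+)-U(s_-)$. The penalties are $p_U(s_\pm)=\frac{\lambda c_K}2\,|\frac12\mp\gamma\kappa\Delta|$. Subtracting the two self-consistency equations gives
$$\Delta=\gamma\kappa\Delta+\lambda c_K\operatorname{clip}_{[-1/2,\,1/2]}(\gamma\kappa\Delta).$$
This is solved by $\Delta=0$ and by $\Delta=\pm\lambda c_K/(2-2\gamma\kappa)$. In each case, the sum of the two equations determines $U(s_+)+U(s_-)$. There are thus at least three self-consistent critics, and the loop is unstable for every $d$ and $\tau$. ∎

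### 5.2 Collapse of the Critic

**Lemma 5.1.** *In design (a) or (c), let $z_0,\dots,z_{M-1}$ be information states with reward $1-\eta<1$. Suppose that member $i$ moves from $z_j$ to $\top$ with probability $k_{j,i}$, and to $z_{j+1\bmod M}$ otherwise. With $b$ the belief at $z_j$, let $q_j=b\cdot k_j$ and $D_j=D_b(k_j)$. If $\gamma(1-q_j+\lambda D_j)\ge1$ for all $j$, then $U_n(z_j)\to-\infty$ for all $d$, $\tau$ and $U_0$.*

*Proof.* The penalty vanishes at $\top$, so $\delta_n=\sup_b|U_n(\top,b)-H|\to0$. Choose $t_j\in[0,\lambda D_j]$ with $\gamma(1-q_j+t_j)=1$, and let $u_n=\min_j(H-U_n(z_j))$. Then $p_{U_n}(z_j)\ge\gamma t_j(u_n-\delta_n)$.

Suppose that $H-W\ge u_n$ on the cycle and $|W-H|\le\delta_n$ at $\top$. Then
$$H-T_{U_n}W(z_j)\ge\eta+\gamma t_j(u_n-\delta_n)+\gamma(1-q_j)u_n-\gamma q_j\delta_n\ge u_n+\eta-2\delta_n .$$
Once $\delta_n\le\eta/4$, this applies to every successive backup starting from $W=U_n$. Hence $u_{n+1}\ge u_n+\tau\eta/2$. ∎

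**Proof of Proposition 4.4.** Take $M=1$, with the belief concentrated on member 1. The first $\lceil K/2\rceil$ members stay at $z_0$, and the others move to $\top$. Then $q_0=0$ and $D_0=c_K/2$, so Lemma 5.1 applies. Add a zero-reward state whose two actions lead to $z_0$ and to a zero-reward absorbing state. The critic tends to $-\infty$ at the first successor and to $0$ at the second. ∎

**Instability in row (c).** Let $M=\min(K,\lfloor H\rfloor)\ge2$, and start from the uniform belief on $M$ members. At position $j$, member $j+1$ exits to $\top$ with probability $1/2$, and no other member exits. After a full cycle, every weight has been halved once, so the belief is uniform again.

The member tested at position $j$ has weight $\alpha=1/(M-j/2)\in[\frac1M,\frac2{M+1}]$. Thus $q_j=\alpha/2$ and $D_j=\frac12\sqrt{\alpha(1-\alpha)}\ge\frac12\sqrt{\alpha/3}$. Since $1/\gamma-1\le2/H$, Lemma 5.1 applies once $\lambda$ is at least
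$$\sqrt3\Big(\sqrt\alpha+\frac4{H\sqrt\alpha}\Big)\le\frac{\sqrt3(\sqrt2+4)}{\sqrt M}\le\frac{12}{\sqrt{\min(K,H)}} .$$
The last step uses $M\ge\frac23\min(K,H)$. ∎

### 5.3 The Cost of Search

The remaining instances sustain an oscillation. Write $\iota=\sqrt{-1}$ and set
$$\zeta=\frac{1-\tau+\iota}{2-\tau},\qquad \mu=1-\tau+\frac\tau\zeta=\frac{1+\iota(1-\tau)}{1-\tau+\iota}.$$
Then $|\mu|=1$, $|\zeta|\le1$, $\operatorname{Re}\zeta\ge0$ and $\operatorname{Im}\zeta\ge\frac12$.

Let $V^*$ be self-consistent. Suppose that $p_{V^*+X}-p_{V^*}=BX$ for a linear operator $B$, whenever $\|X\|\le\frac12$ and $X$ vanishes at $\top$ (if that state is present). With one action, $S(V^*+X)=V^*-(I-\gamma P)^{-1}BX$. Now let $F$ be a complex function that vanishes at $\top$, has $\|F\|\le\frac12$, and satisfies
$$F=\gamma PF-\zeta BF.\tag2$$
Then $U_n=V^*+\operatorname{Re}(\mu^nF)$ is an orbit of (1) for $d=\infty$. Our functions $F\ne0$ will depend on an angle $\theta$ through a factor $e^{\iota\theta}$. This makes $\|U_n-V^*\|$ a positive constant, so the loop is unstable.

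We also use $\gamma^{-2}\le1+6/H$, which follows from convexity in $1/H\in[0,\frac12]$.

**Instability in row (b).** The states are pairs $(\theta,\sigma)$, where $\theta\in\mathbb R/2\pi\mathbb Z$ and $\sigma=\pm1$. The reward is $r=(1+\sigma)/2$. Member $i$ draws a sign $\sigma'$ with mean $\nu_i$ and moves to $(\theta+\omega+\sigma'\phi,\sigma')$. The parameters $\omega$ and $\phi$ are chosen below.

Give $\lfloor K/2\rfloor$ members $\nu_i=1$, another $\lfloor K/2\rfloor$ members $\nu_i=-1$, and any remaining member $\nu_i=0$. Then $c=\mathrm{std}(\nu)\ge\sqrt{2/3}$.

Let $U_\pm$ be the values of $U$ at the two successors. The penalty is $\lambda\gamma c\,|U_+-U_-|/2$. Hence $V^*=r+v$ is self-consistent for a suitable constant $v$, and $BX=\lambda\gamma c\,(X_+-X_-)/2$. For $F=\frac12e^{\iota\theta}$, Eq. (2) reads
$$e^{\iota\omega}\gamma(\cos\phi-\iota\lambda c\zeta\sin\phi)=1.\tag3$$
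The left side has modulus $\gamma<1$ at $\phi=0$. At $\phi=\arctan(\lambda c/2)$, its modulus is at least
$$\gamma\big(\cos\phi+\tfrac{\lambda c}2\sin\phi\big)=\gamma\sqrt{1+\lambda^2c^2/4}\ge\gamma\sqrt{1+6/H}\ge1.\tag4$$
By continuity, some $\phi$ gives modulus one. We then choose $\omega$ to cancel the phase. This proves the claim for $d=\infty$.

For finite $d\ge2$ and $\tau=1$, put $\kappa=\gamma\cos\phi$ and $\omega=-\pi/(2d-2)$. One iteration multiplies $F$ by
$$\mu_d=(\kappa e^{\iota\omega})^d-\iota\lambda\gamma c\sin\phi\;e^{\iota\omega}\sum_{t<d}(\kappa e^{\iota\omega})^t .$$
We have $\cos\frac{\pi t}{2d-2}\ge1-\frac t{d-1}$. Chebyshev's sum inequality therefore gives, for $\phi\in[0,\pi/2]$,
$$\operatorname{Re}(e^{-\iota\omega d}\mu_d)=\kappa^d+\lambda\gamma c\sin\phi\sum_{t<d}\kappa^t\cos\frac{\pi t}{2d-2}\ \ge\ \kappa^d+\frac{\lambda\gamma c\sin\phi}2\cdot\frac{1-\kappa^d}{1-\kappa}.$$
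By (4), this is at least one at $\phi=\arctan(\lambda c/2)$. Since $|\mu_d|=\gamma^d$ at $\phi=0$, some $\phi$ gives $|\mu_d|=1$. The orbit $V^*+\operatorname{Re}(\mu_d^nF)$ shows instability. ∎

### 5.4 A Limit for Every Admissible Penalty

We now prove Theorem 4.3, which also gives the instability in row (d). Bayesian updating would stop the previous oscillation by identifying the members. The next instance spreads their identification over $L$ steps. It then restores the prior exactly, with probability $1/2$.

**Construction.** Index $2^L$ members by the strings $i\in\{\pm1\}^L$, and start from the uniform belief on them. The states are $\top$ and the pairs $(\theta,w)$, where $w$ is a string of signs of length $j\le L$. The reward $r(w)$ is $1$ if $w$ ends in $+1$, and $0$ otherwise. Define
$$\Lambda_i(w)=\tfrac12\mathbf 1\{i\text{ begins with }w\}+2^{-j-1}.$$

- For $j<L$, member $i$ draws $\sigma$ with probability $\Lambda_i(w\sigma)/\Lambda_i(w)$ and moves to $(\theta+\omega+\sigma\phi,w\sigma)$.
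- For $j=L$, it moves to $\top$ with probability $k_i=\mathbf 1\{i=w\}/(2\Lambda_i(w))$, and to $(\theta,\emptyset)$ otherwise.

Any extra members have zero weight, draw fair signs, and never exit.

The posterior at $w$ is $b_i=2^{j-L}\Lambda_i(w)$. Under $P$, the signs are fair and the exit probability at length $L$ is $1/2$. At that length $b_i(1-k_i)=2^{-L-1}$, so the belief after not exiting is uniform again.

**The penalty coefficients.** For $j<L$, let $\nu_i$ be the mean of the next sign under member $i$. Then $b_i\nu_i=2^{j-L-1}i_{j+1}$ if $i$ begins with $w$, and $\nu_i=0$ otherwise. The vector $\tilde b_i=b_i(1-\operatorname{sign}\nu_i)$ is a probability vector. Admissibility therefore gives
$$D_j:=D_b(\nu)\ge\sum_ib_i|\nu_i|=\tfrac12 .$$
Set $D_L=D_b(k)\ge0$. By permutation invariance, these numbers depend only on the length of $w$. They do not depend on $\phi$ or $\omega$.

**The fixed point.** Suppose, for a contradiction, that the loop is stable for all $(\phi,\omega)$. The loop preserves the class of critics that are constant at $\top$ and equal $r(w)+v_{|w|}$ elsewhere. The limit $V^*$ thus has this form, with $V^*(\top)=H$ and $V^*\le H$.

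Let $u=H-v_0$. We expand the identity $H-V^*=(1-r)+p_{V^*}+\gamma P(H-V^*)$ over one round and drop nonnegative terms. This gives
$$u\ge1+\gamma^{L+1}\big(\tfrac12+\lambda D_L\big)u .$$
Hence $u\ge1$ and $\gamma^{L+1}(\frac12+\lambda D_L)<1$.

**The oscillation.** Let $\|X\|\le\frac12$ and $X(\top)=0$. Up to an additive constant, the target vector of $V^*+X$ is $\gamma\nu(1+X_+-X_-)/2$ at lengths $j<L$. At length $L$ it is $\gamma k\,(u-X(\theta,\emptyset))$. Both scalar factors are nonnegative, so homogeneity gives
$$BX=\lambda\gamma D_j(X_+-X_-)/2\quad(j<L),\qquad BX=-\lambda\gamma D_LX(\theta,\emptyset)\quad(j=L).$$
For $F(\theta,w)=f_{|w|}e^{\iota\theta}$, Eq. (2) becomes
$$f_j=\gamma e^{\iota\omega}(\cos\phi-\iota\lambda D_j\zeta\sin\phi)f_{j+1}\quad(j<L),\qquad f_L=\gamma\big(\tfrac12+\lambda D_L\zeta\big)f_0 .$$
This system has a nonzero solution when $e^{\iota\omega L}G(\phi)=1$, where
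$$G(\phi)=\gamma^{L+1}\big(\tfrac12+\lambda D_L\zeta\big)\prod_{j<L}(\cos\phi-\iota\lambda D_j\zeta\sin\phi).$$
The fixed-point inequality gives $|G(0)|<1$. At $\phi=\arctan(\lambda/4)$ we have $|G(\phi)|\ge\frac12\gamma^{L+1}(1+\lambda^2/16)^{L/2}$. This is at least one, because
$$\gamma^{-2}(2/\gamma)^{2/L}\le\Big(1+\frac6H\Big)\Big(1+\frac{15}L\Big)\le1+\frac{66}{\min(L,H)}\le1+\frac{\lambda^2}{16}.$$
Choose $\phi$ with $|G(\phi)|=1$, choose $\omega$ to cancel the phase, and scale $F$ to norm $\frac12$. The resulting orbit contradicts stability. ∎

## 6 Conclusion

For the BA-MCTS penalty, a perfect planner guarantees a stable idealized loop only when $\lambda=O(1/H)$. A belief-weighted absolute deviation raises this limit to order $\min(\log K,H)^{-1/2}$, and no admissible penalty does better under exact planning.

These are worst-case statements, and they do not predict behavior on a given benchmark. The oscillating examples use tuned dynamics and particular initial critics, whereas the collapsing examples fail from every initialization. Exact constants for designs (b)–(d), and a version of Theorem 4.3 at finite depth, remain open.

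## References

- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- J. Chen et al. Bayes adaptive Monte Carlo tree search for offline model-based reinforcement learning. arXiv:2410.11234, 2024.
- R. Darling, É. Pardoux. Backwards SDE with random terminal time and applications to semilinear elliptic PDE. *Annals of Probability*, 1997.
- E. Derman, M. Geist, S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*, 2021.
- M. Duff. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, 2002.
- A. Harutyunyan, M. Bellemare, T. Stepleton, R. Munos. Q(λ) with off-policy corrections. *ALT*, 2016.
- H. Lin et al. Offline policy optimization with posterior sampling. arXiv:2605.07393, 2026.
- A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.
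- A. Rakhsha, A. Wang, M. Ghavamzadeh, A. Farahmand. Operator splitting value iteration. *NeurIPS*, 2022.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- H. M. Soner, N. Touzi, J. Zhang. Wellposedness of second order backward SDEs. *Probability Theory and Related Fields*, 2012.
- Y. Sun et al. Model-Bellman inconsistency for model-based offline reinforcement learning. *ICML*, 2023.

## A Convergence Proof under Exact Planning

Section A.1 introduces a gauge for the difference between two critics. Section A.2 proves two estimates, Section A.3 shows that planning contracts the gauge, and Section A.4 completes the proof of Theorem 4.2.

### A.1 Preamble and Definitions

We first treat designs (b)–(d). For a starting state $z$ and a possibly history-dependent policy $\pi$, write
$$\langle g\rangle=\mathbb E^\pi_z\sum_{t\ge0}\gamma^tg(z_t,a_t),$$
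where transitions follow $P$. For a critic $f$, define
$$\partial f=D_b\big((P^if)_i\big),\qquad \operatorname{Var}f=Pf^2-(Pf)^2,\qquad \mathcal V(f)=\langle\gamma^2\operatorname{Var}f\rangle .$$
Each of our dispersions is a seminorm, so
$$|p_{U'}-p_U|\le\lambda\gamma\,\partial(U'-U).\tag5$$

Let $A_U=S(U)-\bar r+p_U-\gamma PS(U)\ge0$ be the action gap. By telescoping,
$$\langle A_U\rangle=S(U)(z)-\langle\bar r-p_U\rangle .$$
This is the regret of $\pi$, and its infimum over $\pi$ is zero. Our gauge is
$$N_U(f)=\sup_{z,\pi}\big\langle\lambda\gamma\,\partial f-\tfrac13A_U\big\rangle .$$
It is finite, nonnegative and convex in $f$. Subtracting the regret lets us handle changes of the optimal policy between iterations.

### A.2 Base Estimates

**Lemma A.1 (Energy).** *If $\|f\|\le m$ and $\gamma Pf\le f+c$ for a bounded function $c\ge0$, then $\mathcal V(f)\le m^2+4m\langle c\rangle$.*

*Proof.* Let $g=m-f\in[0,2m]$. Then $\gamma Pg\ge g-(1-\gamma)m-c$, and so
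$$(\gamma Pg)^2\ge2g\,\gamma Pg-g^2\ge g^2-2(1-\gamma)mg-4mc .$$
We also have $\operatorname{Var}f=\operatorname{Var}g$ and $\langle\gamma Pg^2\rangle\le\langle g^2\rangle$. Therefore
$$\mathcal V(f)\le(1-\gamma)\langle2mg-g^2\rangle+4m\langle c\rangle\le m^2+4m\langle c\rangle .\qquad∎$$

**Lemma A.2 (Information).** *For all $f$, $z$ and $\pi$, we have $\langle\gamma\,\partial f\rangle\le\Gamma\max\big(\sqrt{\mathcal V(f)},\,3\|f\|\big)$.*

*Proof.* The law of total variance gives $(\partial f)^2\le\operatorname{Var}f$. Cauchy–Schwarz then proves the bound with $\sqrt H$ in place of $\Gamma$.

Now assume Bayesian updates, and let $\mathbb E$ denote one step of $P$. We restrict all sums to members with $b_i>0$. By Bayes' rule, $P^i$ has density $\ell_i=b_i'/b_i$ with respect to $P$. The information gain $J=\mathbb E\,\mathrm{KL}(b'\|b)\ge0$ equals the expected drop in the entropy of the belief. Hence $\langle J\rangle\le\ln K$.

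*Design (d).* We have $b_i(P^if-Pf)=\mathbb E[(b'_i-b_i)(f(z')-Pf)]$. Cauchy–Schwarz and Pinsker's inequality give
$$\partial f\le\mathbb E\big[\|b'-b\|_1\,|f(z')-Pf|\big]\le\sqrt{2J\operatorname{Var}f}.$$
Thus $\langle\gamma\,\partial f\rangle\le\sqrt{2\ln K\cdot\mathcal V(f)}$.

*Design (c).* Let $h_i^2=\mathbb E(\sqrt{\ell_i}-1)^2$. The identity $\ell-1=2(\sqrt\ell-1)+(\sqrt\ell-1)^2$ gives
$$|P^if-Pf|\le2h_i\sqrt{\operatorname{Var}f}+2\|f\|h_i^2 .$$
Since $h_i^2\le\mathrm{KL}(P^i\|P)$, we have $\sum_ib_ih_i^2\le J$. The triangle inequality now yields
$$\partial f\le2\sqrt{J\operatorname{Var}f}+2\|f\|\sum_i\sqrt{b_i}\,h_i^2 .$$
The last sum is twice the expected drop in $\sum_i\sqrt{b_i}$, a quantity that lies in $[1,\sqrt K]$. Therefore
$$\langle\gamma\,\partial f\rangle\le2\sqrt{\ln K\cdot\mathcal V(f)}+4(\sqrt K-1)\|f\| .$$
Finally, $\ln K\le2\sqrt K/e\le(\sqrt K+2)^2/9$, which implies $2\sqrt{\ln K}+\frac43(\sqrt K-1)\le2\sqrt K$. ∎

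### A.3 Inductive Step: From One Critic to the Next

**Lemma A.3.** *Let $\rho=3\lambda\Gamma\le1$, $m=N_U(U'-U)$ and $X=S(U')-S(U)$. Then*
$$\|X\|\le m,\qquad N_U(X)\le\rho m,\qquad N_{U'}(X)\le\rho m .$$

*Proof.* Fix $z$ and $\pi$. Put $R=\langle A_U\rangle$, $R'=\langle A_{U'}\rangle$ and $g=p_{U'}-p_U$. By (5), $\langle|g|\rangle\le m+R/3$. Since $X(z)=R'-R-\langle g\rangle$, we obtain
$$R'-\tfrac43R-m\le X(z)\le R'-\tfrac23R+m .$$
Policies with $R\to0$ give $X(z)\ge-m$, and policies with $R'\to0$ give $X(z)\le m$. For every policy, the right inequality then implies $R\le3m+\frac32R'$.

We apply Lemma A.1 twice, using the identity $\gamma PX=X+A_U-A_{U'}+g$:

- For $X$, take $c=A_U+|g|$. Then $\langle c\rangle\le m+\frac43R$.
- For $-X$, take $c=A_{U'}+|g|$. Then $\langle c\rangle\le2m+\frac32R'$.

With $\underline R=\min(R,R')$, these bounds give $\mathcal V(X)\le9m^2+6m\underline R\le(3m+\underline R)^2$. Lemma A.2 yields
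$$\langle\lambda\gamma\,\partial X\rangle\le\lambda\Gamma(3m+\underline R)\le\rho m+\underline R/3 ,$$
which proves both gauge bounds. ∎

### A.4 Conclusion of the Proof

**Designs (b)–(d).** The stability conditions in Theorem 4.2 imply $\rho<1$. For row (d), this uses $\ln K\le2L\ln2$.

For existence, iterate $W_{n+1}=S(W_n)$. By Lemma A.3, the numbers $N_{W_n}(W_{n+1}-W_n)$ shrink by a factor $\rho$ at each step, and they bound $\|W_{n+2}-W_{n+1}\|$. So $W_n$ converges in norm to some $V^*$. Since $S$ is Lipschitz by (5), $V^*$ is self-consistent.

For an arbitrary orbit of (1), let $m_n=N_{V^*}(U_n-V^*)$. Lemma A.3 and convexity give
$$m_{n+1}\le(1-\tau+\tau\rho)m_n,\qquad \|U_{n+1}-V^*\|\le(1-\tau)\|U_n-V^*\|+\tau m_n .$$
Hence $U_n\to V^*$ geometrically.

**Design (a).** The convex function $\mathrm{std}$ attains its maximum over $[-1,1]^K$ at a vertex, and this maximum is $c_K$. Thus $\|p_{U'}-p_U\|\le\lambda\gamma c_K\|U'-U\|$. For every $d\le\infty$, the map $U\mapsto(T_U)^dU$ therefore has Lipschitz constant at most
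$$\gamma^d+(1-\gamma^d)\lambda\gamma c_KH .$$
This is below one when $\lambda<(1-\gamma)/(\gamma c_K)$. Together with Section 5, this proves Theorem 4.2 and part 1 of Theorem 4.5. ∎

## B Proofs for Finite Depth and Inexact Search

### B.1 Proof of Theorem 4.5

**Part 2.** Section 5.3 covers $d\ge2$. For $d=1$, write
$$\operatorname{mean}(x)-\lambda\,\mathrm{std}(x)=\min_u\frac1K\sum_i(1-\lambda u_i)x_i ,$$
where $u$ ranges over vectors with $\sum_iu_i=0$ and $\sum_iu_i^2\le K$. Cauchy–Schwarz gives $u_i\le\sqrt{K-1}$ (Samuelson's inequality). For $\lambda\le1/\sqrt{K-1}$ the weights are therefore probability vectors, so $U\mapsto T_UU$ is a $\gamma$-contraction.

**Part 3.** A self-consistent $V^*$ exists by Section A.4. Let $W_k$ be the critic after $k$ individual backups, so that $W_{nd}=U_n$, and let $X_k=W_k-V^*$. For $k\ge1$ there is an index $k'\in[k-d,k-1]$ such that
$$X_k=\sup_a\,[-A_{V^*}+p_{V^*}-p_{W_{k'}}+\gamma PX_{k-1}].$$

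Fix an integer $k_0\ge0$. Augment the state with an integer counter $k\le k_0$ that decreases by one at each step, and use the discount $\beta=\sqrt\gamma$. In the rest of this proof, $\langle\cdot\rangle$ and $\mathcal V$ refer to the augmented process. Since $1/(1-\beta)\le2H$, Lemmas A.1 and A.2 hold for it, with $\sqrt2\,\Gamma$ in place of $\Gamma$.

Define $F(z,k)=\beta^{-k}X_k(z)$ for $k\ge0$, and $F=0$ for $k<0$. Let $F_j(z,k)=F(z,k-j)$ and $\tilde A=\beta^{-k}A_{V^*}$. By (5), $F=\sup_a[-\tilde A+g+\beta PF]$ for a bounded function $g$ satisfying
$$|g|\le\|X_0\|\mathbf 1\{k=0\}+\lambda\beta^{-d}\sum_{j=0}^{d-1}\beta\,\partial F_j .$$

Let $m$ be the supremum of $\langle|g|-\tilde A/3\rangle$ over policies and augmented starting states. We have $F=\sup_\pi\langle g-\tilde A\rangle$ and $\inf_\pi\langle\tilde A\rangle=0$, so $\|F\|\le m$.

Fix a start and a policy, and put $R=\langle\tilde A\rangle$. Starting the counter $j$ lower multiplies $R$ by $\beta^j\le1$. Applying Lemma A.1 to $F$ from that start, with $c=\tilde A+|g|$, gives
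$$\mathcal V(F_j)\le m^2+4m\big(m+\tfrac43R\big)\le(3m+R)^2 .$$
Lemma A.2 and the assumption on $\lambda$ now yield
$$\langle|g|\rangle\le\|X_0\|+\sqrt2\,\lambda d\beta^{-d}\Gamma(3m+R)\le\|X_0\|+\tfrac12m+\tfrac16R .$$
Hence $m\le2\|X_0\|$. Since $k_0$ was arbitrary, $\|X_k\|\le2\beta^k\|X_0\|$ for all $k$. ∎

### B.2 Proof of Corollary 4.6

Use the convex functional $Y(f)=\max(N_{V^*}(f),\|f\|/2)$, and let $y_n=Y(U_n-V^*)$. Put $X=S(U_n)-V^*$. Lemma A.3 gives $\|X\|\le y_n$ and $N_{V^*}(X)\le y_n/2$. Therefore $\|U_n-S(U_n)\|\le3y_n$, and so
$$\|\xi_n\|\le\epsilon+\frac{y_n}{2\sqrt H}.$$
Since $\mathcal V(\xi_n)\le H\|\xi_n\|^2$, Lemma A.2 gives $\langle\lambda\gamma\,\partial\xi_n\rangle\le\frac12\sqrt H\|\xi_n\|$. It follows that $Y(X+\xi_n)\le\frac34y_n+\frac12\sqrt H\epsilon$. By convexity,
$$y_{n+1}\le(1-\tau/4)\,y_n+\tfrac\tau2\sqrt H\epsilon .$$
Thus $\limsup_ny_n\le2\sqrt H\epsilon$, and the claim follows from $\|U_n-V^*\|\le2y_n$. ∎

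### B.3 Proof of Corollary 4.7

Set $p_U=\gamma(P-\tilde P)U$, $\partial f=\sqrt{\operatorname{Var}f}$ and $\lambda=\sqrt{\chi^2}$. Cauchy–Schwarz gives both (5) and Lemma A.2 with $\Gamma=\sqrt H$. Sections A.3 and A.4 then apply with $\tau=1$ and $\rho=3\sqrt{\chi^2H}$. Here self-consistency is the Bellman optimality equation for $\tilde P$, so the limit is the true optimal value.

For the converse, use the states, rewards and moves of Section 5.3. Let $\lambda=\sqrt{1-\gamma^2}/\gamma\le1$. Give the next sign mean $0$ under $P$ and mean $-\lambda$ under $\tilde P$. Then $\chi^2=\lambda^2$ and $BX=\lambda\gamma(X_+-X_-)/2$. For $\tau=1$ we have $\zeta=\iota$. With $c=1$, $\omega=0$ and $\phi=\arctan\lambda$, the left side of (3) equals $\gamma\sqrt{1+\lambda^2}=1$. Since $\mu=-\iota$, OS-VI has an orbit of period four. ∎
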